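\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\La}{\bm\Lambda}
\newcommand{\Si}{\bm\Sigma}
\newcommand{\X}{\bm X}
\newcommand{\J}{\bm J}
\newcommand{\M}{\bm M}
\newcommand{\Z}{\bm Z}
\newcommand{\I}{\mathbf I}
\newcommand{\ii}{\mathrm i}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\WA}{\overline{W}_{\!\A}}
\newcommand{\WB}{\overline{W}_{\!\B}}
\newcommand{\eps}{\varepsilon}
\title{Expectation Propagation under Asymptotic Freeness:\\ A Proof by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Expectation propagation (EP) for generalized linear models has an expensive diagonal version and a cheap scalar version. A theorem of \c{C}akmak and Opper states that, under asymptotic freeness, the cavity precisions of the former converge to constants which solve the equations of the latter. We give a short proof. Its main step is to apply one orthogonal projection to the linear equation that defines the covariance matrix. It needs no R-transform, S-transform, cumulants or series expansion, and the matrices may be indefinite and have unbounded spectra. The original statement omits two integrability conditions. We supply them and show by examples that neither can be dropped.
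\end{abstract}

\section{Introduction}
In a generalized linear model, a vector $\bm w\in\mathbb R^K$ is inferred from observations $\bm y$ that depend on it through $\bm z=\X\bm w\in\mathbb R^N$. Expectation propagation (EP) \cite{Minka,OW} fits a Gaussian to the posterior of $(\bm w,\bm z)$ by matching moments. The precision matrix of the fit is a sum $\La_1+\La_2$. The first term stands in for the prior and the likelihood, and the second, the cavity precision, for the constraint $\bm z=\X\bm w$.

Diagonal-EP lets both terms be arbitrary diagonal matrices and pays for this with a matrix inversion in every iteration. Scalar-EP makes them constant on the $\bm w$-block and on the $\bm z$-block. \c{C}akmak and Opper \cite[Theorem~1]{CO} explained why the cheaper method can suffice: under asymptotic freeness, $\La_2$ becomes constant on each block by itself, and the two constants solve the scalar-EP equations.

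In this note we derive their theorem from a single identity. A function of two free variables $a$ and $b$ splits into a constant, a part that ends in $a$, and a part that ends in $b$. The projection $\pi$ onto the part that ends in $a$ commutes with left multiplication by $b$. Up to two explicit terms it also commutes with left multiplication by $a$. Applied to $(a+b)g=1$, it gives
\begin{equation}
\pi(g)=g\,\big(\phi(ag)-\phi(g)\,a\big),\label{idea}
\end{equation}
where $\phi$ is the normalized trace. The convergence of $\La_2$ and the scalar-EP equations are both read off from \eqref{idea}.

\subsection{Related Works}
The constancy of the cavity precisions was argued heuristically in \cite{COFW}. The proof in \cite{CO} starts from the additivity of the R-transform and expands the covariance matrix in a formal Neumann series, following Tao \cite{Tao}. It reaches the scalar-EP equations through multiplicative free convolution, an inversion formula for the R-transform, and a consistency check of a postulated identity. We use none of these steps. We do keep the idea of \cite{CO} that random signs extract the diagonal of a matrix (Lemma~\ref{signs}). For Haar-invariant matrices, much finer entrywise estimates are known \cite{BES}.

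Identity \eqref{idea} is a form of Biane's subordination formula for the conditional expectation of a resolvent \cite{Biane}. That formula has also been derived from a coalgebra structure \cite{Vco}, from Boolean cumulants \cite{LS}, and from operator-valued R-transforms \cite{BB}. Those results concern non-real or large spectral parameters, whereas EP needs the inverse at zero. We do not invoke them.

The sorting of words by their last letter belongs to the construction of free products \cite{VDN}, and Lenczewski \cite{Len} connected it with subordination. The corresponding projections are studied in \cite{MR}. For free groups, their finite-rank commutators are familiar from \cite[Sec.~IV.5]{Connes}. Our contribution is to apply the projection directly to the EP equations. As background we use basic noncommutative integration, and the asymptotic freeness of Haar-rotated matrices for the last part of the theorem.

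\subsection{Outline}
Sections~II and~III fix the notion of freeness and the equations. Section~IV states the theorem, and Section~V gives the examples behind its integrability conditions. Section~VI concludes. The Appendix contains the proof.

\section{Asymptotic Freeness}
All matrices form sequences indexed by $K$, with $N/K\to\alpha\in(0,\infty)$. We write $\Tr$ for the trace divided by the dimension, $\phi$ for its limit, and $|\M|=(\M^\dagger\M)^{1/2}$. A limiting eigenvalue distribution (LED) is a deterministic probability distribution on $\mathbb R$ to which the empirical eigenvalue distributions converge weakly.

\begin{definition}
Two sets of Hermitian matrices are asymptotically free if their members have finite limiting moments of all orders and
\[
\phi(\bm Q_1\bm Q_2\cdots\bm Q_m)=0
\]
whenever all $\phi(\bm Q_j)=0$ and the $\bm Q_j$ are taken alternately from the two sets. Here a matrix taken from a set is a polynomial in its members $\M$ and their resolvents $(\M\pm\ii\I)^{-1}$.
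\end{definition}

This is the sense in which freeness is used in \cite{CO}, where the defining relation is applied to resolvents. For compactly supported LEDs it is equivalent to the purely polynomial definition, by Weierstrass approximation and H\"older's inequality.

\section{The EP Fixed-Point Equations}
Only the equations for the variances concern us. Let $\La_{1w}$ and $\La_{1z}$ be real, diagonal and invertible, of sizes $K$ and $N$, and put
\[
\Si_w\triangleq(\La_{1w}+\X^\dagger\La_{1z}\X)^{-1},\qquad
\Si_z\triangleq\X\Si_w\X^\dagger .
\]
For $s\in\{w,z\}$, diagonal-EP defines the diagonal matrix $\La_{2s}$ by
\begin{equation}
\frac1{(\La_{1s}+\La_{2s})_{kk}}=(\Si_s)_{kk}.\label{diagEP}
\end{equation}
These quantities are assumed to exist. With $\chi_s\triangleq\phi(\Si_s)$ and $F$ the LED of $\X^\dagger\X$, the large-system equations of scalar-EP are
\begin{subequations}\label{scalEP}
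\begin{align}
\chi_w&=\frac1{\lambda_{1w}+\lambda_{2w}}=\int\frac{{\rm d}F(t)}{\lambda_{1w}+\lambda_{1z}t},\\
\chi_z&=\frac1{\lambda_{1z}+\lambda_{2z}}=\frac1\alpha\int\frac{t\,{\rm d}F(t)}{\lambda_{1w}+\lambda_{1z}t}.
\end{align}
\end{subequations}
In \cite{CO} the right-hand sides are written as $\phi(\bm R)$ and $\phi(\X\bm R\X^\dagger)$ with $\bm R=(\lambda_{1w}\I+\lambda_{1z}\X^\dagger\X)^{-1}$, and are evaluated through $F$. They are literal limits of traces whenever $\bm R$ has bounded norm. In general a stray eigenvalue may hit the pole, so we keep the integrals.

\subsection{A common form for the two blocks}
Put $\J_w\triangleq\X^\dagger\La_{1z}\X$ and $\J_z\triangleq\X\La_{1w}^{-1}\X^\dagger$. Then
\begin{equation}
(\La_{1w}+\J_w)\Si_w=\I,\qquad(\J_z\La_{1z}+\I)\Si_z=\J_z.\label{linear}
\end{equation}
The second equation is the first one multiplied by $\X\La_{1w}^{-1}$ on the left and by $\X^\dagger$ on the right. It shows that $\J_z\La_{1z}+\I$ has the inverse $\I-\Si_z\La_{1z}$. Both equations therefore read
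\begin{equation}
(ca+b)\,g=c\quad\text{with $ca+b$ invertible},\label{common}
\end{equation}
where $a=\La_{1s}$, $g=\Si_s$, and $(b,c)$ is $(\J_w,\I)$ or $(\I,\J_z)$.

\section{The Main Result}
Freeness cannot detect a single eigenvalue or a single diagonal entry, so outliers must be controlled separately. We use the following conditions, understood almost surely (a.s.):
\begin{itemize}
\item[(A$_s$)] $\Tr(|\Si_s|^p)$ is bounded for some $p>1$.
\item[(B$_s$)] The squared diagonal entries of $\La_{2s}$ are uniformly integrable under their empirical distributions.
\end{itemize}

\begin{theorem}[cf.\ {\cite[Theorem~1]{CO}}]\label{main}
Suppose that each of $\La_{1w}$, $\La_{1z}$ and $\X^\dagger\X$ has a LED a.s. Let $\Z_w$ and $\Z_z$ be diagonal matrices of independent uniform signs, of sizes $K$ and $N$, whose sequences are independent of the sequence $(\La_{1w},\La_{1z},\X)$.
\begin{enumerate}
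\item Suppose that a.s.\ $\J_w$ has a LED and is asymptotically free of $\{\La_{1w},\Z_w\}$. Under (A$_w$) and (B$_w$) there is a deterministic $\lambda_{2w}\in\mathbb R$ with
\[
\Tr\big((\La_{2w}-\lambda_{2w}\I)^2\big)\to0\quad\text{a.s.}
\]
\item Suppose that a.s.\ $\J_z$ has a LED and is asymptotically free of $\{\La_{1z},\Z_z\}$. Under (A$_z$) and (B$_z$) there is a deterministic $\lambda_{2z}\in\mathbb R$ with
\[
\Tr\big((\La_{2z}-\lambda_{2z}\I)^2\big)\to0\quad\text{a.s.}
\]
\item Suppose that a.s.\ $\X\X^\dagger$ is asymptotically free of $\La_{1z}$ and $\X^\dagger\X$ of $\La_{1w}$, and that the LED of $\La_{1w}$ has no atom at $0$. Then $\J_w$ and $\J_z$ have LEDs a.s. If also the premises of 1) and 2) hold and $\chi_w\chi_z\ne0$, then $\lambda_{2w}$ and $\lambda_{2z}$ solve \eqref{scalEP}, with $\lambda_{1s}=\phi(\La_{1s}\Si_s)/\chi_s$.
\end{enumerate}
If $\chi_s\neq0$ and (B$_s$) is omitted, everything remains true, except that the entries of $\La_{2s}$ are only claimed to converge to $\lambda_{2s}$ in empirical distribution.
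\end{theorem}
\begin{IEEEproof}
The argument occupies Appendices A and B.
\end{IEEEproof}

The freeness hypotheses and the conclusions are those of \cite{CO}. The proviso made there, that $(\La_{1s}+\lambda_{2s}\I)^{-1}$ be bounded, is not needed. The remaining differences are as follows.
\begin{itemize}
\item (A$_s$) is not stated in \cite{CO}, although the proof there operates with second moments of the inverse. The theorem is false if $p=1$ is allowed (Section~V).
\item (B$_s$) is implied by the asserted mean-square convergence, so it excludes no case in which the assertion is true. Likewise, \eqref{scalEP} cannot hold if $\chi_s=0$.
\item The absence of an atom at $0$ means that $\La_{1w}^{-1}$ has a LED, which is used in \cite{CO} as well. Without it, $\La_{1w}=\I/K$ and $\X=\I$ would contradict the first claim of 3).
\end{itemize}

These conditions are easy to check in EP, where $\Si_w$ is positive definite. With $\bm H=\La_{1w}+\J_w$, the Cauchy--Schwarz inequality then gives
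\[
0<\frac1{(\Si_w)_{kk}}\le H_{kk},\qquad
0<\frac1{(\Si_z)_{kk}}\le\frac{(\X\bm H\X^\dagger)_{kk}}{((\X\X^\dagger)_{kk})^2}.
\]
Under the freeness hypotheses of the theorem, $\La_{1s}$, $\bm H$ and $\X\bm H\X^\dagger$ have bounded fourth moments. Hence (B$_w$) holds, and so does (B$_z$) if the row norms of $\X$ are bounded below. Suppose in addition that $\La_{1z}\succ0$ and $\La_{1w}\succeq\delta\I$ for a fixed $\delta>0$. Then $\Si_w\preceq\I/\delta$, $\Si_z\preceq\J_z$ and $\chi_s>0$, so all the added conditions hold.

\section{Examples}
Let $N=K$ and $\La_{1w}=\I$. In each example, $\La_{1z}$, $\J_w$, $\J_z$ and $\X^\dagger\X$ differ from $\I$ by matrices of bounded rank and norm. All freeness hypotheses therefore hold. The formulas of \cite{CO} give $\lambda_{2s}=1$, and the boundedness proviso holds for the block in question. Where we prescribe $\J_w$, its spectral decomposition defines $\X$ and $\La_{1z}$.

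\emph{Condition (B) is needed.} For $\La_{1z}=\I$ and $\X={\rm diag}(1/K,1,\dots,1)$ we find $\La_{2z}={\rm diag}(K^2,1,\dots,1)$. For
\[
\J_w=\begin{pmatrix}1/K-1&1\\1&1/K-1\end{pmatrix}\oplus\I
\]
we find $(\La_{2w})_{11}=1/K-K-1$. In both cases $\Si_w$ and $\Si_z$ have bounded norm, yet there is no mean-square limit.

\emph{Condition (A) is needed.} Let $\bm v$ be a unit vector spread evenly over half of the coordinates, and let $\J_w=\I-(2-1/K)\bm v\bm v^\dagger$. Then $\Si_w=\frac12\I+(K-\frac12)\bm v\bm v^\dagger$ is positive definite and $\Tr\Si_w\to3/2$. Half of the entries of $\La_{2w}$ tend to $-3/5$, and the others equal $1$.

\section{Summary and Outlook}
One projection identity treats both blocks of diagonal-EP and yields the scalar-EP equations. It also identifies $\lambda_{1s}$ as the mean of the entries of $\La_{1s}$ weighted by the marginal variances. As in \cite{CO}, uniqueness of the solution of \eqref{scalEP} is not claimed. Rates of convergence would require a quantitative freeness hypothesis, which we have not studied.

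\appendices
\section{Proof of Theorem~\ref{main}: Preliminaries}
\subsection{Limit operators}
By Fubini's theorem we may fix a realization of the data for which the hypotheses hold for almost all signs. We take limits along a free ultrafilter $\omega$. Every limit in the theorem will turn out to be determined by the LEDs. It is then independent of $\omega$, and so is an ordinary, deterministic limit.

We use three standard facts.
\begin{itemize}
\item Norm-bounded matrix sequences, modulo those with $\lim_\omega\Tr(\M^\dagger\M)=0$, form a von Neumann algebra with the faithful normal trace $\phi=\lim_\omega\Tr$ \cite[App.~A]{SS}.
\item The possibly unbounded operators affiliated with it form a $*$-algebra that is complete for convergence in measure. It contains the spaces $L^p$, where H\"older's inequality and the cyclicity of $\phi$ hold \cite{Nelson}. Inverses of operators are taken in this algebra.
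\item The laws of two free self-adjoint operators determine their joint law, that is, the von Neumann algebra they generate together with its trace \cite{VDN}.
\end{itemize}

Any sequence $\M$ with tight singular value distributions has a \emph{limit operator} (compare \cite[Sec.~4]{DSZ}). Indeed, deleting the singular values above a large level is a change of uniformly small relative rank, so these truncations converge in measure. Small rank persists under sums and products, so the limit respects algebraic operations. In particular it respects resolvents, and hence the laws of Hermitian sequences. If $\Tr(|\M|^p)$ is bounded for some $p>1$, uniform integrability shows that the limit has trace $\lim_\omega\Tr\M$ and $L^1$-norm $\lim_\omega\Tr|\M|$.

We use the same symbol for a sequence and its limit. Rectangular matrices are regarded as blocks of square matrices of size $K+N$, and $\phi$ is normalized on the block at hand.

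\subsection{The last-letter projection}
Let $\A$ and $\B$ be free unital $*$-algebras of bounded operators. Call a self-adjoint operator $a$ \emph{attached} to $\A$ if all its moments are finite and $(a+\ii)^{-1}\in\A$.

A \emph{word} is a nonempty product of letters of trace zero, taken alternately from $\A$ and $\B$. Freeness says that words have trace zero. Let $W_\A$ and $W_\B$ be the spans of the words with last letter in $\A$ and in $\B$, and let $\WA$ and $\WB$ be their closures in $L^1$. By repeated centering, the algebra generated by $\A$ and $\B$ is
\[
\mathbb C\oplus W_\A\oplus W_\B .
\]
The sum is orthogonal, because $xy^\dagger$ is a word when the words $x$ and $y$ end in different algebras. Its $L^2$-closure $\mathcal H$ is the $L^2$-space of the von Neumann algebra generated by $\A$ and $\B$. Let $\pi$ be the orthogonal projection of $\mathcal H$ onto the $L^2$-closure of $W_\A$.

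Centering the first factor shows that $\B W_\A\subset W_\A$ and $\A W_\B\subset W_\B$. As both algebras are closed under adjoints, $\pi$ commutes with left multiplication by $\B$. In the same way $\pi+\phi$, which projects onto $W_\B^\perp$, commutes with left multiplication by $\A$. Thus, for $a\in\A$, $b\in\B$ and $x\in\mathcal H$,
\begin{equation}
\begin{aligned}
\pi(bx)&=b\,\pi(x),\\
\pi(ax)&=a\,\pi(x)+\phi(x)\,a-\phi(ax).
\end{aligned}\label{rules}
\end{equation}
The rules also hold for attached $b$ and $a$, provided that $bx$, respectively $ax$, lies in $L^2$. Indeed, $r=(b+\ii)^{-1}$ and $rb=1-\ii r$ lie in $\B$, so $r\pi(bx)=\pi(rbx)=rb\,\pi(x)$, and $r$ cancels. The same argument applies to $a$ and $\pi+\phi$.

\begin{lemma}\label{key}
Let $a$ be attached to $\A$, and $b,c$ to $\B$. Let $g$ be a self-adjoint solution of \eqref{common} that lies in $L^p$ for some $p>1$. If $g\notin\WB$, there is a unique $\lambda_2\in\mathbb C$ with
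\begin{equation}
g(a+\lambda_2)-1\in\WB.\label{inB}
\end{equation}
If $\chi\triangleq\phi(g)\ne0$, then $g\notin\WB$, and $\lambda_1\triangleq\phi(ag)/\chi$ satisfies
\begin{equation}
\lambda_1+\lambda_2=1/\chi,\qquad g(a-\lambda_1)\in\WA.\label{inA}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both hypotheses give $g\ne0$. For $\eps>0$ put
\begin{align*}
g_\eps&\triangleq(1+\ii\eps g)^{-1}g,\\
h_\eps&\triangleq(ca+b)(1+\ii\eps g)=ca+b+\ii\eps c .
\end{align*}
Then $g_\eps\in\mathcal H$ is bounded, $h_\eps$ is invertible, and $h_\eps g_\eps=c$. Write $\kappa_\eps=\phi(ag_\eps)$ and $\chi_\eps=\phi(g_\eps)$. The latter has negative imaginary part, so it is nonzero.

Apply $\pi$ to $h_\eps g_\eps=c$. By \eqref{rules} and $\pi(c)=c\,\pi(1)=0$,
\[
h_\eps\,\pi(g_\eps)+c\,(\chi_\eps a-\kappa_\eps)=0 .
\]
Multiplication by $h_\eps^{-1}$ gives
\begin{equation}
g_\eps(\kappa_\eps-\chi_\eps a)=\pi(g_\eps)\in\WA.\label{epsA}
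\end{equation}
With $\lambda_\eps\triangleq(1-\kappa_\eps)/\chi_\eps$, it follows that
\begin{equation}
g_\eps(a+\lambda_\eps)-1=\frac{g_\eps-\chi_\eps-\pi(g_\eps)}{\chi_\eps}\in\WB.\label{epsB}
\end{equation}

Let $\eps\to0$. Then $g_\eps\to g$ in $L^p$ by dominated convergence, so $g_\eps a\to ga$ in $L^1$. If $\lambda_\eps$ were unbounded, dividing \eqref{epsB} by it would give $g\in\WB$. So $\lambda_\eps$ has a limit point, which satisfies \eqref{inB}. Two different solutions of \eqref{inB} would also give $g\in\WB$, by subtraction. Finally, let $\chi\neq0$. Then $g\notin\WB$ because $\phi$ vanishes on $\WB$. Moreover $\lambda_\eps\to1/\chi-\lambda_1$, and the limit of \eqref{epsA} completes \eqref{inA}.
\end{IEEEproof}

\subsection{The diagonal of a word}
\begin{lemma}\label{signs}
Let $\J_s$ have a LED and be asymptotically free of $\{\La_{1s},\Z_s\}$. Let $\A$ and $\B$ be generated by $(\La_{1s}\pm\ii)^{-1}$ and $(\J_s\pm\ii)^{-1}$, respectively. Suppose that $\Tr(|\M|^p)$ is bounded for some $p>1$ and that the limit of $\M$ lies in $\WB$. Then, with $n$ the dimension,
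\[
\lim_\omega\frac1n\sum_k|M_{kk}|=0 .
\]
\end{lemma}
\begin{IEEEproof}
Since $\frac1n\sum_k|M_{kk}|\le\Tr|\M|$ for every matrix, it suffices to treat a single word $\M$, built from the matrix resolvents. A first letter from $\A$ is diagonal and bounded, so it may be dropped. Then $\M$ begins and ends in $\B$. Averaging over the signs as in \cite{CO},
\[
\frac1n\sum_k|M_{kk}|^2=\mathbb E\,\Tr(\M\Z_s\M^\dagger\Z_s).
\]
As $\phi(\Z_s)=0$, the product on the right is alternating with centered factors. Its trace tends to zero by freeness, and so does the expectation by bounded convergence.
\end{IEEEproof}

\section{Proof of Theorem~\ref{main}}
\subsection{Proof of 1) and 2)}
Take $\A,\B$ as in Lemma~\ref{signs} and $a,b,c,g$ as in \eqref{common}. We claim that $g\notin\WB$. This is automatic if $\chi_s\neq0$. Under (B$_s$), equation \eqref{diagEP} shows that the mean of $1/|(\Si_s)_{kk}|$ is bounded. The mean of $|(\Si_s)_{kk}|$ is then bounded away from zero, and the claim follows from Lemma~\ref{signs}.

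Lemma~\ref{key} now provides a number $\lambda_{2s}$. Like $\chi_s$ and $\phi(\La_{1s}\Si_s)$, it depends only on the joint law of the free pair $(\La_{1s},\J_s)$, hence only on the two LEDs. Put
\[
\M\triangleq\Si_s(\La_{1s}+\lambda_{2s}\I)-\I .
\]
By \eqref{inB}, (A$_s$) and H\"older's inequality, Lemma~\ref{signs} applies to $\M$. So the mean of $|M_{kk}|$ tends to zero. Whenever $M_{kk}\ne-1$, equation \eqref{diagEP} gives
\[
(\La_{2s})_{kk}-\lambda_{2s}=-\frac{M_{kk}}{1+M_{kk}}\big((\La_{1s})_{kk}+\lambda_{2s}\big).
\]
The entries of $\La_{1s}$ are tight, so those of $\La_{2s}$ converge to $\lambda_{2s}$ in empirical distribution. In particular $\lambda_{2s}$ is real. Under (B$_s$) the convergence holds in mean square.

\subsection{Proof of 3)}
\emph{Existence of the LEDs.} The matrix $\J_w$ has the same nonzero eigenvalues as $(\X\X^\dagger)^{1/2}\La_{1z}(\X\X^\dagger)^{1/2}$. The law of its limit is thus determined by $\alpha$ and the laws of the free pair $(\X\X^\dagger,\La_{1z})$. Since $\La_{1w}^{-1}$ is tight, the same reasoning applies to $\J_z$ and the pair $(\X^\dagger\X,\La_{1w})$. Neither law depends on $\omega$, so both LEDs exist.

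\emph{Reduction to joint freeness.} The first equalities in \eqref{scalEP} are contained in \eqref{inA}. The remaining ones involve only $\alpha$, $F$, $\chi_s$ and $\lambda_{1s}$. To prove them we may assume that, for the limit operators,
\begin{equation}
\begin{aligned}
&\La_{1w}\text{ is free of }\{\J_w,\X^\dagger\X\},\\
&\La_{1z}\text{ is free of }\{\J_z,\X\X^\dagger\}.
\end{aligned}\label{joint}
\end{equation}
To see this, recall Voiculescu's theorem \cite{V91} in its almost sure form \cite[Sec.~4.3]{HP}. If $\bm U$ is Haar unitary and $\bm D_j,\bm E_j$ are deterministic, traceless and bounded in norm, then a.s.
\[
\Tr(\bm D_1\bm U^\dagger\bm E_1\bm U\cdots\bm D_m\bm U^\dagger\bm E_m\bm U)\to0 .
\]
Replace $\X$ by $\bm V\X\bm U$, with independent Haar unitaries $\bm U$ and $\bm V$. Conditioning on $\bm V$ gives the first line of \eqref{joint}, and conditioning on $\bm U$ gives the second. Only countably many words in the resolvents need to be checked, so we can fix a realization for which \eqref{joint} holds.

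The rotation preserves $F$. By the first step it preserves the law of $\J_s$, and hence the joint law of the free pair $(\La_{1s},\J_s)$. In particular the operator $\La_{1w}+\J_w$ remains invertible. Define the new operator $\Si_w$ as its inverse, and put $\Si_z=\X\Si_w\X^\dagger$. These are again the unique solutions of \eqref{linear}, so each triple $(\La_{1s},\J_s,\Si_s)$ keeps its joint law. Thus $\chi_s$, $\lambda_{1s}$ and the hypotheses of Lemma~\ref{key} are preserved.

\emph{The scalar-EP equations.} Apply Lemma~\ref{key} with $\B$ generated by the resolvents of the larger sets in \eqref{joint}. Since $\B W_\A\subset W_\A$, we have $\phi(yx)=0$ for $y\in\B$ and $x\in\WA$. By normality this extends to $y$ in the von Neumann algebra generated by $\B$. Write $\bm S=\X^\dagger\X$. For every bounded Borel function $f$, \eqref{inA} then gives
\begin{align}
\phi\big(f(\bm S)\,\Si_w(\La_{1w}-\lambda_{1w})\big)&=0,\label{ow}\\
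\phi\big(f(\X\X^\dagger)\,\Si_z(\La_{1z}-\lambda_{1z})\big)&=0.\label{oz}
\end{align}
By $f(\X\X^\dagger)\X=\X f(\bm S)$ and cyclicity, \eqref{oz} becomes
\[
\phi\big(f(\bm S)\,\Si_w(\J_w-\lambda_{1z}\bm S)\big)=0 .
\]
Add this to \eqref{ow} and use $\Si_w(\La_{1w}+\J_w)=1$:
\[
\phi\big(f(\bm S)\big)=\phi\big(f(\bm S)\,\Si_w(\lambda_{1w}+\lambda_{1z}\bm S)\big).
\]
For the signed measure $\nu(E)\triangleq\phi(1_E(\bm S)\Si_w)$, this says that ${\rm d}F(t)=(\lambda_{1w}+\lambda_{1z}t)\,{\rm d}\nu(t)$. The zero set of the linear factor is therefore $F$-null. It is also $\nu$-null, because $\phi$ is faithful. Hence
\[
{\rm d}\nu(t)=\frac{{\rm d}F(t)}{\lambda_{1w}+\lambda_{1z}t}.
\]
Since $\int{\rm d}\nu=\chi_w$ and $\int t\,{\rm d}\nu=\phi(\bm S\Si_w)=\alpha\chi_z$, we obtain \eqref{scalEP}.\hfill$\blacksquare$

\end{document}
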